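# Pricing a Low-regret Seller When Competing Prices Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad exchange must choose what to pay a publisher who allocates inventory with a low-regret algorithm, without seeing what its competitors pay. Heidari et al. (2016) solved this problem for i.i.d. competing prices. We remove that assumption. If the competing price drifts by at most $V\ge1$ in total over $T$ rounds and the publisher's regret is at most $R\ge1$, the best regret a deterministic exchange can guarantee is
$$\Theta\Big(\sqrt{RT}+\min\{(VT)^{3/5},\,V^{1/3}T^{2/3}\}\Big).$$
For $R\ge\sqrt T\log^2T$, randomization gains at most a factor $\log^2T$, even against publishers with bandit feedback and low regret on all price sequences. In particular, the exponent obtained by Heidari et al. is tight.

## 1. Introduction

A publisher with an ad slot to sell must send it to one exchange before learning what that exchange will pay. Publishers therefore use bandit algorithms, which earn nearly as much as the best single exchange. An exchange facing such a publisher wants to win almost every slot while paying little more than its competitors. All it observes is whether it was chosen.

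Heidari et al. (2016) showed that this is enough when the competing prices are i.i.d. Against a seller with regret exponent $\gamma$, their binary search has regret $O(T^{(1+\gamma)/2}\log T)$ with high probability. They argued that no such guarantee is possible for arbitrary competing prices, and asked whether their bound is tight.

Advertising markets lie between these extremes, since prices move as campaigns start and budgets run out. Such drift makes old estimates stale, and it also weakens the seller's guarantee. A seller who favors the competitor while its price is high can beat both fixed choices. She can then spend this lead on turning down good offers, and use the exchange's reaction to enlarge the lead again.

We determine the cost of this effect. Our main result is an algorithm that attains the rate in the abstract (Sections 3 and 4). In the model of Heidari et al. with $\gamma\ge1/2$, its expected regret is $O(T^{(1+\gamma)/2})$, with no logarithm. This bound survives adversarial drift of total size $T^{(3\gamma-1)/2}$, and regret stays sublinear for every $V=o(T)$ (Section 5). Sections 6 and 7 prove the lower bounds.

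### 1.1. Related Work

The closest work is that of Heidari et al. (2016), whose model we use. Later papers obtain similar rates for other fixed games. Lin & Chen (2024) show that a principal who knows the game loses $O(\sqrt{RT})$, and give a persuasion instance where this is tight. Scheid et al. (2024) run batched binary search against an agent with low regret on every batch. Zhang et al. (2025) learn unknown utilities by gradient descent on payments, and then steer agents of regret $O(\sqrt T)$ at cost $O(T^{3/4})$. They identify negative regret as the main obstacle, and we borrow their idea of playing a zero-sum game against the agent. To our knowledge, no earlier guarantee covers unknown, drifting payoffs under an external regret assumption alone.

Drift has been studied for counterparties who respond optimally to a posted price. There the regret is $\tilde\Theta(\sqrt{VT})$ (Paes Leme et al., 2021; Feng & Rezaeimoghadam, 2026). Our lower bound shows that a seller with external regret at most $1$ is already polynomially harder. Variation budgets are standard in online optimization (Besbes et al., 2015).

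Three parts of our algorithm have precedents. The asymmetric gradient is that of online quantile tracking (Gibbs & Candès, 2021). Stabilizing mirror descent by a shrinkage term follows Jacobsen & Cutkosky (2022). Restarting an average when a test detects change is used by Baby & Wang (2019), although we must run the test on our own prices. The seller in Section 7 resembles the informed trader of Kyle (1985), who hides information in noise.

## 2. Model

In each round $t=1,\dots,T$ we set a price $p_t$ and an outside option sets a price $p_t^B\in[0,1]$. The seller picks one of the two buyers and then sees that buyer's price. Let $x_t=1$ if she picks us (she *accepts*), let $x_t=0$ otherwise (she *rejects*), and put $y_t=1-x_t$. We observe only $x_t$. Her regret is the revenue of the better fixed choice minus her own revenue. Heidari et al. assume that for every $\delta$, with probability at least $1-\delta$,
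$$\text{seller's regret at time }T\ \le\ cT^\gamma\log(1/\delta).\tag{1}$$

Let $\mu_t$ be the mean of $p_t^B$ given the past, $p_t$ and $x_t$. These means may be chosen adaptively. In the i.i.d. case they are constant. Define
$$A_t=\sum_{s\le t}y_s(\mu_s-p_s),\qquad B_t=\sum_{s\le t}x_s(p_s-\mu_s).$$
These are the seller's leads, measured in mean prices, over always accepting and always rejecting. For $R,V\in[1,T]$, we call a run *$(R,V)$-bounded* if
$$A_t,B_t\ge-R\ \text{ for all }t\le T,\qquad \sum_{t<T}|\mu_{t+1}-\mu_t|\le V.$$

We value each good at $v\le1$. Our benchmark is $\sum_t(v-\mu_t)$, the one Heidari et al. propose for non-stochastic prices. Writing **not-selected** $=\sum_t y_t$ and **extra-payment** $=B_T$, our regret is
$$\mathrm{Regret}=\sum_t y_t(v-\mu_t)+B_T.$$
The rate we establish is
$$G=\max\Big\{\sqrt{RT},\ \min\{(VT)^{3/5},V^{1/3}T^{2/3}\}\Big\}.$$
Note that $R,V\le G\le T$. The two terms of the minimum cross at $V=T^{1/4}$.

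## 3. Algorithm

The algorithm tolerates rejections at a rate of about $q=G/T$ and tries to keep $A_t+qB_t$ small. Since $A_t\ge-R$, this limits the extra payment. The quantity $A_t+qB_t$ equals $\sum_s(y_s-qx_s)(\mu_s-p_s)$, which is a dynamic regret with observable gradients.

To reach the exponent $3/5$ we use the seller's guarantee a second time. If $A_t+qB_t$ is small and neither term is very negative, then both terms are small. Our own weighted average price over any long interval is then close to the outside option's. We use this average as an *anchor* $c$ and learn only an offset $z$, with a step size that grows with $|z|$.

The price cap $P\in[1,2]$ is an input. We set $\epsilon=1/1600$ and
$$D=\min\{1,VG^{-1/3}\},\quad \lambda=\epsilon\sqrt{\frac{V}{GD^3}},\quad W=\frac{40qG}{\epsilon},\quad \phi(S)=D\tan(\lambda DS).$$

**Algorithm 1** Anchored Pricing Algorithm

```
 1: c ← 1/2, S ← 0, start a phase
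 2: for t = 1, ..., T do
 3:    z ← φ(S); offer p_t, the point of [0,P] nearest to c + z
 4:    if (p_t = P and y_t = 1) or (p_t = 0 and x_t = 1) then
 5:       discard this round
 6:    else
 7:       g_t ← y_t − q·x_t,  w_t ← |g_t|,  S ← S + g_t − 4λ·w_t·z
 8:       add round t to the current phase
 9:       if D < 1 and |Σ_{s in phase} w_s(p_s − c)| ≥ 24W then
10:          c ← (Σ_{s in phase} w_s·p_s) / (Σ_{s in phase} w_s)
11:          start a new phase
```

## 4. Analysis

**Theorem 1** *On every $(R,V)$-bounded run, Algorithm 1 has regret $O(G)$. If $P=1+q$, then not-selected and extra-payment are each at most $O(G)$. The constants are absolute.*

**Proof** Put $H=\pi/(2\lambda D)$ and $\Lambda=\sqrt{VGD}=\min\{\sqrt{VG},VG^{1/3}\}$. The definitions give
$$R,\Lambda\le qG,\qquad HV\le2\Lambda/\epsilon,\qquad\lambda D^2G=\epsilon\Lambda,\qquad\lambda\le\epsilon,$$
and $\lambda=\epsilon/V$ when $D<1$.

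Until the last step we consider only retained (not discarded) rounds and number them consecutively. Let $c_t,z_t,S_t$ be the values used in round $t$, and put
$$u_t=\mu_t-c_t,\qquad\tilde g_t=g_t-4\lambda w_tz_t,\qquad\Pi_t=\sum_{s\le t}g_s(\mu_s-p_s).$$
We bound the retained rejections, then show that $\Pi_t\le W$, and finally restore the discarded rounds.

*Stability.* We claim that $|z_t|\le3$ and $|S_t|<H$ throughout. Suppose this holds in round $t$. Then $\tilde g_t$ has the sign of $g_t$, and $w_t/2\le|\tilde g_t|\le3w_t/2$.

The function $\cos(\lambda DS)/D$ is $\lambda$-Lipschitz, and its value at $S_t$ is $(z_t^2+D^2)^{-1/2}\ge10^{-1/2}$. It therefore keeps at least $3/4$ of that value between $S_t$ and $S_{t+1}$. So $|S_{t+1}|<H$, and on this segment
$$\phi'=\lambda(\phi^2+D^2)\le\tfrac{16}{9}\lambda(z_t^2+D^2).\tag{2}$$
In particular $|z_{t+1}-z_t|\le1$. By line 4, the offset rises only when $z_t<2$ and falls only when $z_t>-2$. This proves the claim.

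Let $Y$ be the number of retained rejections. The final value of $S$ is at least $Y/2-3qT/2$, so
$$Y\le\sum_t w_t\le2H+4G\le5G/\epsilon.\tag{3}$$

*A bound on $\Pi_t$.* Let $\Phi(S)=\int_0^S\phi\ge0$. By (2) and $w_s\le1$,
$$\Phi(S_{s+1})\le\Phi(S_s)+\tilde g_sz_s+2\lambda w_s(z_s^2+D^2).$$
Summing gives $-\sum_{s\le t}\tilde g_sz_s\le2\lambda\sum_{s\le t}w_s(z_s^2+D^2)$. Summation by parts gives $\sum_{s\le t}\tilde g_su_s\le H(2+\sum_{s<t}|u_{s+1}-u_s|)$.

In a retained round, the price is clipped downward only if $g_s<0$ and upward only if $g_s>0$. Hence
$$g_s(\mu_s-p_s)\le g_s(u_s-z_s)\le\tilde g_s(u_s-z_s)+2\lambda w_s(u_s^2-z_s^2).$$
The terms in $z_s^2$ cancel when we add these bounds, leaving
$$\Pi_t\le H\Big(2+\sum_{s<t}|u_{s+1}-u_s|\Big)+2\lambda\sum_{s\le t}w_su_s^2+10\Lambda.\tag{4}$$
If $D=1$, the anchor stays at $1/2$, and (3) and (4) give $\Pi_t\le3HV+20\Lambda\le W$. This case uses no assumption on the seller.

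*The anchors.* Let $D<1$, and assume inductively that $\Pi_s\le W$ for all $s<t$. Write $\Pi_s=a_s+b_s$, where $a_s$ and $b_s$ are the contributions of retained rounds to $A$ and $qB$. Discarded rounds contribute nonpositive amounts to both leads, so $a_s,b_s\ge-R$ and $|b_s-a_s|\le3W$. Since $b_s-a_s=\sum_{i\le s}w_i(p_i-\mu_i)$, every interval $I$ before $t$ satisfies
$$\Big|\sum_{s\in I}w_s(p_s-\mu_s)\Big|\le6W.\tag{5}$$

For each phase $j$ completed before $t$, let $\bar\mu_j$ be its $w$-weighted average of $\mu_s$, and let $\delta_j$ be the distance the anchor moves at its end. By (5) and line 9, the new anchor is within $\delta_j/4$ of $\bar\mu_j$. Thus $\delta_1\le2$, and for $j\ge2$,
$$\delta_j\le|\bar\mu_j-\bar\mu_{j-1}|+(\delta_j+\delta_{j-1})/4.$$
Averages over consecutive intervals have total variation at most $V$, so $\sum_j\delta_j\le4+2V\le6V$. The first term of (4) is therefore at most $9HV$.

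Within a phase and before $t$, the partial sums of $w_su_s$ have absolute value at most $6W+24W+2\le32W$. Let $V_j$ be the variation of $\mu$ inside phase $j$. Summation by parts bounds the phase's contribution to $\sum_{s<t}w_su_s^2$ by $32W(V_j+|u_{\rm last}|)$. For a completed phase $|u_{\rm last}|\le V_j+5\delta_j/4$, and for the unfinished one $|u_{\rm last}|\le2$. Round $t$ adds at most $4$, so
$$\sum_{s\le t}w_su_s^2\le32W(2V+7.5V+2)+4\le400WV.$$
Since $\lambda=\epsilon/V$, (4) yields $\Pi_t\le18\Lambda/\epsilon+W/2+10\Lambda\le W$. This completes the induction.

*All rounds.* Let $K\ge0$ be the sum of $P-\mu_t$ over discarded rejections, and let $a,b$ be the final values of $a_s,b_s$. Then $A_T=a-K$ and $qB_T\le b$. Together with (3), this gives
$$Y+K/q+B_T\le Y+(W-A_T)/q\le45G/\epsilon-A_T/q.\tag{6}$$
The left side bounds the regret. If $P=1+q$, there are at most $K/q$ discarded rejections, so it also bounds not-selected plus extra-payment. The theorem follows from $A_T,B_T\ge-R\ge-qG$. ■

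## 5. Extensions

**Random outside prices** The next statement uses only assumption (1), and only at the final time. It covers $\gamma\ge1/2$, the range in which a seller can guarantee (1) on all price sequences.

**Corollary 2** *Let $\gamma\in[1/2,1)$. Suppose the seller satisfies (1) and the means have total variation at most $V$. Algorithm 1 can be tuned to have expected regret*
$$O\big(T^{(1+\gamma)/2}+V^{1/3}T^{2/3}\big).$$
*It can also be tuned so that, with probability $1-O(1/T)$, not-selected and extra-payment are each at most $O(T^{(1+\gamma)/2}\sqrt{\log T}+V^{1/3}T^{2/3})$.*

**Proof** Take $R=T^\gamma$ and $P=1+q$, and run the algorithm with $V'=\max\{V,R^{3/2}T^{-1/2}\}$ in place of $V$. Since $V'\ge T^{1/4}$, we have $G=V'^{1/3}T^{2/3}$ and $D=1$. Hence (6) holds however the seller behaves.

The leads $A_T,B_T$ differ from the seller's realized leads by martingales with increments at most $1$. Integrating (1) therefore gives $\mathbb E[-A_T]\le cR$, which proves the first claim. For the second, take $R=T^\gamma\log T$. By (1) and Azuma's inequality, $A_T,B_T\ge-O(R)$ with probability $1-O(1/T)$. ■

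**Unknown drift** Suppose we use $R=T^\gamma$ and $V'=T^{(3\gamma-1)/2}$ without knowing $V$. Only the first term of (4) changes, by a factor of at most $1+V/V'$. The expected regret is then $O(T^{(1+\gamma)/2}+VT^{1-\gamma})$ for every $V$.

## 6. A Matching Lower Bound

In this section and the next, $v=1$ and the hard sequences have $p_t^B=\mu_t\in[1/4,3/4]$, so that
$$\mathrm{Regret}\ge\tfrac14\,\text{not-selected}+B_T.$$
Auxiliary symbols such as $q$ and $H$ are defined afresh in each section.

**Theorem 3** *For all large $T$ and all $R,V\in[1,T]$, every deterministic pricing algorithm has an $(R,V)$-bounded run with regret $\Omega(G)$.*

**Proof** We keep $a=R+A_t$ and $b=B_t$ nonnegative. Neither decreases when the seller takes the higher price. The algorithm sees only her choices, so we may simulate a block of rounds and fix its outside prices afterwards. The result is a fixed sequence of outside prices and choices.

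*Spending a lead.* Suppose $n$ rounds remain and $a\ge\alpha$, where $0<\alpha\le n$. Set $\mu_t=1/2$. The seller rejects exactly the prices below $1/2+\sqrt{\alpha/n}$ until she has done so $\lfloor\sqrt{\alpha n}\rfloor$ times, and then takes the higher price. This lowers $a$ by at most $\alpha$. Either she uses all these rejections, or every round costs us at least $\frac12\sqrt{\alpha/n}$. The regret is therefore at least $\frac12\lfloor\sqrt{\alpha n}\rfloor$. Taking $\alpha=R$ and $n=T$ gives $\Omega(\sqrt{RT})$.

*Building a lead.* Fix positive integers $H$ and $1/q$ and a number $\Delta\le1/18$, all chosen later, and let $L=9H^2/q$. At the start of each block, let $h$ be the largest integer in $[1,H]$ with $18\Delta h^2\le a$, and put
$$M=9h^2,\qquad X^*=\max\{M/q,\ \min\{b/(2\Delta),L\}\}.$$
The seller accepts exactly the prices of at least $1/2$, until there have been $M$ rejections or at least $X^*$ acceptances. Let $X$ be the number of acceptances. There are three cases.

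(i) *Crowded block:* $M$ rejections occur and $X<M/q$. End the block and set $\mu_t=1/2$ on it. Neither $a$ nor $b$ falls, and at least a $q/2$ fraction of its rounds are rejections.

(ii) *Sparse block:* $X\ge X^*$. End the block and set $\mu_t=1/2-\Delta$ on it. Then $b$ rises by at least $\Delta X^*$, and $a$ falls by at most $9\Delta h^2\le a/2$. If $h=1$, we instead keep $\mu_t=1/2$ on the at most eight rejected rounds, so that $a$ does not fall. In either case $a\ge18\Delta$ afterwards.

(iii) *Regular block:* $M$ rejections occur and $M/q\le X<X^*$. Then $2\Delta X<b$ and $\kappa:=M/X\le1$. We append a second part to the block. Starting from $S=0$, the seller accepts exactly the prices of at least $\theta_t=1/2+\Delta S/h$, and adds $g_t=y_t-\kappa x_t$ to $S$. She stops when $|S|\ge h$ or she has rejected $h^2$ more times. At that point $|S|\le2h$, so the second part has at most $3h^2/\kappa=X/3$ acceptances.

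On the second part set $\mu_t=1/2\pm2\Delta$, with the sign of the final $S$. Summing over that part,
$$\sum g_t(\mu_t-\theta_t)=2\Delta|S|-\frac{\Delta}{2h}\Big(S^2-\sum g_t^2\Big)\ge\Delta|S|+\frac{\Delta}{2h}\sum y_t\ge\frac{\Delta h}2.$$
Let $e=\sum x_t(\theta_t-\mu_t)$, so $|e|\le\Delta X$. The second part adds at least $e$ to $b$ and at least $\Delta h/2-\kappa e$ to $a$. On the first part set $\mu_t=1/2+e/X$, which adds at least $-e$ to $b$ and at least $\kappa e$ to $a$.

Over the whole block, $b$ does not fall and $a$ rises by at least $\Delta h/2$. Inside the block, $a$ dips by at most $12\Delta h^2$ and $b$ by at most $2\Delta X$, so both stay nonnegative.

Every block has length at most $3L$. A crowded block uses no variation. Any other block uses at most $18\Delta$, counting the moves from and back to $1/2$.

*Stopping.* Before each block, we stop if $b\ge qT$, if the crowded blocks have total length at least $T/8$, or if $a\ge q^2T$. In the first two cases we set $\mu_t=1/2$ from then on and the seller takes the higher price. In the third she spends her lead. Each case gives regret $\Omega(qT)$, provided that $q\le1/2$, $qT$ is large, and we stop by time $T/2$.

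Consider the blocks completed at a moment when we do not stop. At most $qT/(\Delta L)$ sparse blocks have $X^*=L$. Every other sparse block has $X^*\ge b/(2\Delta)$, which is at least half the sum of $X^*$ over earlier sparse blocks. The partial sums of $X^*$ over these other blocks thus grow by a factor of at least $3/2$ and never exceed $3L$. Since $h\le\sqrt{qX^*}$,
$$\sum_{\text{sparse}}h=O(K),\qquad K:=H+\frac{q^2T}{\Delta H}.$$

Now let $\psi(a)=\sqrt{a/\Delta}+a/(\Delta H)$, and note that $\psi(q^2T)\le2K$. A sparse block lowers $\psi$ by at most $12h$. A regular block raises it by at least $1/35$: use the linear term if $h=H$, and otherwise the square root together with $a/\Delta<72h^2$. So the non-crowded blocks, together with the block about to start, number at most $C_1K$ for an absolute constant $C_1$.

Set $C_2=216C_1$, $H=\lceil36C_1q^2T/V\rceil$ and $\Delta=C_2qH$. If $C_2H^3\le qT$, every block ends by time $T/8+3LC_1K\le3T/8$. The total variation is then at most $18\Delta C_1K\le36C_1q^2T/H\le V$.

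It remains to ensure $C_2H^3\le qT$ and $C_2qH\le1/18$. Both hold when $qT$ is large and the numbers $q$, $q^5T^2/V^3$ and $q^3T/V$ are below a small absolute constant. This allows $qT=\Omega(\min\{(VT)^{3/5},V^{1/3}T^{2/3}\})$. ■

## 7. Randomized Prices and Bandit Sellers

The seller above has low regret only on the run we constructed. Call a bandit algorithm *$R$-safe* if, against any adaptively chosen prices of the two buyers in $[0,2]$, with probability $1-T^{-2}$ its regret is at most $R$ at all times up to $T$. Write $\ell=\ln T$.

**Theorem 4** *Let $T$ be large, $\sqrt T\ell^2\le R\le T$ and $1\le V\le T$. For every randomized pricing algorithm with prices in $[0,2]$, there are an $R$-safe seller and a fixed outside sequence of variation at most $V$ on which the expected regret is*
$$\Omega\big(\sqrt{RT}+V^{1/3}T^{2/3}/\ell^2\big).$$
*The bound $\Omega(\sqrt{RT})$ already holds for the constant outside price $1/2$.*

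**Proof** We may assume $R\le T/4$. In this proof $A_t,B_t$ use realized outside prices. Unless stated otherwise, each probabilistic estimate fails with probability at most $T^{-10}$, and we take union bounds without comment. We use two standard tools.

First, consider a martingale with increments bounded by $b$ and predictable variance $\langle M\rangle_t$. For fixed $\lambda\le1/b$, it satisfies $|M_t|\le\lambda\langle M\rangle_t+O(\ell/\lambda)$ for all $t$ (Freedman, 1975). If $\langle M\rangle\le\sigma^2$, this gives $O(\sigma\sqrt\ell+b\ell)$.

Second, EXP3.P has regret $O(\sqrt{T\ell})$ against adaptive prices (Bubeck & Cesa-Bianchi, 2012, Section 3.2). The bound holds at all times, since an adversary could set both prices to zero at the first violation.

Our seller is given a *script*, which determines outside prices $\mu_t$. To *retire* is to run a fresh EXP3.P until the end. She retires if she ever sees an outside price that disagrees with the script.

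*First stage.* For the first $\lfloor T/2\rfloor$ rounds the script is $\mu_t=1/2$. In each round she rejects with probability $r\le1/2$. Otherwise she consults a copy of EXP3.P, which is updated only on such rounds. The stage ends when $\sum x_t(p_t-1/2)\ge R/(8r)$. If time runs out first, she retires.

At most $O(\ell/r)$ rounds can leave the script undetected, so $B_t$ is within $o(R/r)$ of this sum. EXP3.P gives $B_t\ge-O(\sqrt{T\ell})$. Combining its guarantee with concentration for the forced rejections gives
$$-A_t\le r(B_t-A_t)+O(\sqrt{T\ell}).$$
Hence $A_t\ge-R/3$ throughout the stage.

Take $r=\sqrt{R/T}$ and let her retire after this stage. She is $R$-safe. Against the outside price $1/2$, either she rejects at least $rT/4$ times or $B_T\ge R/(8r)-O(\sqrt{T\ell})$. This proves the bound $\Omega(\sqrt{RT})$.

*The script.* For the second bound, fix a large constant $C_0$ and put
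$$L=\lceil C_0T/V\rceil,\quad q=L^{-1/3}/\ell,\quad J=\lceil3000\ell\rceil,\quad n=\lfloor T/(2J)\rfloor,\quad\Gamma=qn/10.$$
We will force regret $\Omega(\Gamma)$, and may assume $\Gamma\ge\sqrt{RT}$. Then $q\ge T^{-1/4}$, $qL\le\sqrt T/\ell^3$ and $V\ge T^{1/4}$.

Place $J$ *slots* of length $n$ in the second half of the horizon, with $\mu_t=1/2$ elsewhere. Time is numbered from $1$ in each slot. Independently for each slot, draw i.i.d. Bernoulli$(q)$ variables $e_{1-L},\dots,e_{n+L}$. Let $\xi_t=e_t-q$ and
$$\mu_t=\frac12+\sum_{|k|\le L}c_k\xi_{t+k},\qquad c_k=q\Big(1-\frac{|k|}L\Big)\Big(1-\frac{3|k|}{L+1}\Big).$$
Here $c_0=q$, $|c_k|\le q$, $|c_{k+1}-c_k|=O(q/L)$ and $\sum_{k=1}^Lc_k=0$.

Call the script *good* if the following hold in every slot:

- $\sum_{t=1}^ne_t\le2qn$;
- $|\mu_{t+1}-\mu_t|\le1/L$ for all $t<n$;
- $|\sum_{k\in I}c_k\xi_{t+k}|\le1/4$ for all $t$ and all intervals $I$.

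The script is good with high probability, because $\sqrt{q^3L\ell}+q\ell=1/\ell+L^{-1/3}$ is small. A good script has variation at most $T/L+J+1\le V$.

*The slots.* The seller runs the first stage with $r=q$, and then sets two budgets $\alpha=R/8$ and $\beta=R/(16q)<\Gamma$. In each slot let $\kappa=\alpha/\beta$. The slot is *secret* if $\kappa\le q/4$ and *open* otherwise. Put $\theta_t=\frac12+\sum_{k<0}c_k\xi_{t+k}$ in a secret slot and $\theta_t=\mu_t$ in an open one. Starting from zero, she computes
$$d_t=x_t(p_t-\theta_t)/\beta,\qquad U_t=U_{t-1}+d_t,\qquad\bar U_t=\bar U_{t-1}+Z_{t-1}/L,\qquad Z_t=U_t-\bar U_t.$$

She is *active* until $|U_t|\ge1/8$ or $t=n$. While active she sets
$$\omega_t=\kappa(1-4U_{t-1}-Z_{t-1}),\qquad\bar\pi_t=\omega_t/(1+\omega_t).$$
Since $\bar U_t$ is an average of earlier values of $U$, we have $\omega_t\in[\kappa/4,7\kappa/4]$. She rejects with probability $\pi_t=\bar\pi_t$ in an open slot, and with probability $\pi_t=\bar\pi_t(1+\xi_t/(2q))\in[\bar\pi_t/2,1/2]$ in a secret slot.

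She also monitors
$$\hat a_t=\frac1\alpha\sum_{s\le t}\Big(y_s\mu_s-\frac{\pi_s}{1-\pi_s}x_sp_s\Big),\qquad\hat b_t=\frac1\beta\sum_{s\le t}x_s(p_s-\mu_s),$$
and retires if either falls below $-1/2$. When the active period ends, she multiplies $\alpha$ by $0.999+\hat a_t$ and $\beta$ by $0.999+\hat b_t$. She then retires if $\beta\ge\Gamma$, or if $\alpha\beta$ has not grown by a factor of $1.001$. Whenever she is waiting for the next slot, she runs a fresh EXP3.P.

*Safety.* Fix a good script and allow arbitrary prices. Let $\rho$ be the sum of the regret bounds of the EXP3.P runs so far, so $\rho=O(J\sqrt{T\ell})=o(R)$. We show by induction that $A\ge\alpha-R/2-\rho$ and $B\ge\beta-\rho$ between active periods. This holds after the first stage. At the start of an active period it implies, together with the growth of $\alpha\beta$, that
$$\alpha,\beta\le3T,\qquad\alpha\beta\ge R^2/(128q)=\Omega(T\ell^4),\qquad\alpha,\beta=\Omega(\ell^4).\tag{7}$$

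Let $A'_t,B'_t$ be the changes in the leads since the slot began. Apart from one round in which she detects a deviation, $A'_t-\alpha\hat a_t$ is a martingale with increments $O(1+\kappa)$ and variance $O(\kappa n)$. By (7) it is $o(\alpha)$. At most $O(\ell(1+1/\kappa))=o(\beta)$ deviations go undetected, so $B'_t-\beta\hat b_t=o(\beta)$.

The updates therefore preserve the invariant. Each monitor moves by $o(1)$ per round, so no active period loses a whole budget. Thus she is $R$-safe and $B_T\ge-o(R)$. If she retires with $\beta\ge\Gamma$, then $B_T\ge\Gamma-o(R)$.

*Progress.* Now let the outside prices follow the random script. Condition on the history before a slot, which is independent of that slot's script, and run the active period without its monitor. We claim that with probability $1-O(\ell^{-2})$, throughout the period,
$$A'_t/\alpha\ge-U_t+2U_t^2+\mathbf 1[\text{secret}]\,t/n-o(1),\qquad B'_t/\beta\ge U_t-o(1).\tag{8}$$

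In an open slot, condition on its script. In a secret slot, use the filtration generated by the buyer's random bits and the pairs $(e_s,y_s)$ so far. Stop if $\theta_t\notin[0,1]$, which never happens for a good script. In both cases $p_t$ and $\theta_t$ are predictable, and $y_t$ has conditional mean $\bar\pi_t$. So $y_t-\omega_tx_t$ has conditional mean zero and variance $\omega_t$, and (7) gives
$$\frac1\alpha\sum_{s\le t}y_s(\theta_s-p_s)=-\sum_{s\le t}(1-4U_{s-1}-Z_{s-1})d_s+o(1).$$

There are $O(n/\kappa+\ell)$ acceptances, so $\sum d_s^2=o(1)$. Let $E_t=\frac1L\sum_{s\le t}Z_{s-1}^2$. Squaring the recursions $U_s=U_{s-1}+d_s$ and $Z_s=(1-1/L)Z_{s-1}+d_s$ and summing gives $\sum U_{s-1}d_s=U_t^2/2-o(1)$ and $\sum Z_{s-1}d_s\ge E_t-o(1)$. Hence
$$\frac1\alpha\sum_{s\le t}y_s(\theta_s-p_s)\ge-U_t+2U_t^2+E_t-o(1).\tag{9}$$
In an open slot $\theta_t=\mu_t$ and $B'_t=\beta U_t$, so (8) follows.

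In a secret slot, (7) gives $\beta\ge R/(6q)$, and so $L/\beta=O(\ell^{-5})$. Set $y_s=\bar\pi_s=0$ outside the active period, and let $m_j=\sum_{k=1}^Lc_ky_{j-k}$. The part of $A'_t$ missing from (9) is
$$N_t:=\sum_{s\le t}y_s(\mu_s-\theta_s)=q\sum_{s\le t}y_s\xi_s+\sum_{j\le t}m_j\xi_j+\sum_{t-L<s\le t}y_s\sum_{t<j\le s+L}c_{j-s}\xi_j.$$
The conditional mean of $y_s\xi_s$ is $\bar\pi_s(1-q)/2\ge\kappa/10$, and its variance is $O(\kappa)$. Since $\beta<\Gamma$, the first sum is at least $\alpha(t/n-o(1))$. Any $L$ consecutive rounds contain $O(\kappa L+\ell)=O(\alpha/\ell^3)$ rejections. So the third sum is $o(\alpha)$, and $|m_j|\le\alpha/\ell^2$.

For the second sum, write $m_j=m'_j+m''_j$ with $m''_j=\sum_{k=1}^Lc_k\bar\pi_{j-k}$. Orthogonality of martingale differences gives $\mathbb E\,m_j'^2\le2q^2L\kappa$. By Markov's inequality, $q\sum_{j\le n}m_j'^2\le\kappa n/\ell$ with probability at least $1-2\ell^{-2}$.

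For $j\le L$ we have $|m''_j|\le2q\kappa L$. For $j>L$, the coefficients $c_1,\dots,c_L$ sum to zero, so we may subtract a common value from all the $\bar\pi_{j-k}$. Compare each $\omega_s=\kappa(1-4\bar U_{s-1}-5Z_{s-1})$ with $\kappa(1-4\bar U_{j-1})$. Since $\omega/(1+\omega)$ is $1$-Lipschitz, we get
$$|m''_j|\le9q\kappa\sum_{k=1}^L|Z_{j-k-1}|.$$
Cauchy–Schwarz and $q^3L=\ell^{-3}$ now bound the predictable variance of the second sum:
$$q\sum_{j\le t}m_j^2=O\big(\kappa n/\ell+\kappa^2L^2(1+E_t)/\ell^3\big).$$
Apply Freedman's inequality with $\lambda=\ell^2/\alpha$, stopping before any $j$ with $|m_j|>1/\lambda$. This yields
$$N_t/\alpha\ge t/n-(L/\beta)^2E_t-o(1).\tag{10}$$
Adding (9) proves the first half of (8).

For the second half, write $B'_t=\beta U_t+N_t-\sum_{s\le t}(\mu_s-\theta_s)$. We have $E_t\le n/L$ and $\kappa Ln/\beta^2=O(q^3LT/R^2)=o(1)$, so (10) gives $N_t\ge-o(\beta)$. In the last sum, $\xi_j$ has coefficient $q$ for $L<j\le t$. At most $2L$ other indices appear, with coefficients $O(qL)$. By concentration that sum is $O(\sqrt n+L)=o(\beta)$, which proves (8).

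*Conclusion.* With probability $1-O(1/\ell)$, the script is good and all these estimates hold in every slot. Then the monitor never fires. If an active period ends with $|U_t|=1/8+o(1)$, the product $\alpha\beta$ is multiplied by at least
$$(0.999-U_t+2U_t^2)(0.999+U_t)-o(1)>1.009.$$
If a secret period lasts $n$ rounds, the factor exceeds $1.5$. The product cannot grow by $1.001$ in all $J$ slots, since it stays below $9T^2$.

Three outcomes remain: the first stage runs out of time, an open period lasts $n$ rounds, or the seller retires with $\beta\ge\Gamma$. The first two produce at least $\Gamma/2$ rejections, and the third gives $B_T\ge\Gamma-o(R)$. In every case the regret is at least $\Gamma/8-o(R)=\Omega(\Gamma)$.

By averaging, some fixed good script gives this regret with probability at least $1/2$. For that script, the regret is at least $-o(R)$ with probability $1-T^{-2}$, and it is never below $-T$. Its expectation is therefore $\Omega(\Gamma)$. ■

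This answers the tightness question of Heidari et al. for $\gamma>1/2$. Their proof uses (1) through its consequence that, with high probability, the seller's regret at time $t$ is $O(t^\gamma\log T)$. To meet that condition, let the seller run EXP3.P with doubling for $T/2$ rounds, and then use the constant-price construction with $R=T^\gamma\log T$. We can gain only $O(\sqrt{T\ell})$ in the first half. So every pricing algorithm has expected regret $\Omega(T^{(1+\gamma)/2}\sqrt{\log T})$, which matches the second bound of Corollary 2.

## 8. Future Directions

We have found the optimal deterministic regret for all $R,V\in[1,T]$, up to constants. For randomized algorithms our lower bound loses a factor $\log^2T$ and requires $R\ge\sqrt T\log^2T$. It therefore leaves open whether randomization helps where $(VT)^{3/5}$ dominates, which happens only for $R<\sqrt T$. We also have not determined the rate for $V<1$, or the exact cost of not knowing $V$.

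## References

Baby, D. and Wang, Y.-X. Online forecasting of total-variation-bounded sequences. In *NeurIPS*, 2019.

Besbes, O., Gur, Y., and Zeevi, A. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

Bubeck, S. and Cesa-Bianchi, N. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

Feng, Y. and Rezaeimoghadam, A. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

Gibbs, I. and Candès, E. Adaptive conformal inference under distribution shift. In *NeurIPS*, 2021.

Heidari, H., Mahdian, M., Syed, U., Vassilvitskii, S., and Yazdanbod, S. Pricing a low-regret seller. In *ICML*, pp. 2559–2567, 2016.

Jacobsen, A. and Cutkosky, A. Parameter-free mirror descent. In *COLT*, 2022.

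Kyle, A. S. Continuous auctions and insider trading. *Econometrica*, 53(6), 1985.

Lin, T. and Chen, Y. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.

Paes Leme, R., Sivan, B., Teng, Y., and Worah, P. Learning to price against a moving target. In *ICML*, 2021.

Scheid, A., Capitaine, A., Boursier, E., Moulines, E., Jordan, M. I., and Durmus, A. Learning to mitigate externalities: the Coase theorem with hindsight rationality. arXiv:2406.19824, 2024.

Zhang, B. H., Lin, T., Chen, Y., and Sandholm, T. Learning a game by paying the agents. arXiv:2503.01976, 2025.
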